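\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\conv}{\mathrm{conv}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{The Approximation Threshold of a Service Center Location Problem with Maximum-Attraction Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the maximum attraction principle, the demand of a customer site is set by its most attractive open service center, but any open center may serve it. We ask what this separation costs when $k$ capacitated centers are opened to maximize utility. Suppose that no site gets less utility from a more attractive center, and that capacities differ by a factor of at most $R$. We prove that, unless $\mathrm{P}=\mathrm{NP}$, the best approximation ratio achievable in polynomial time is the root $\rho_R$ of $R\rho-\ln(1-\rho)=1$. For equal capacities this is $1-\Omega=0.4328\ldots$, where $\Omega\ee^{\Omega}=1$, compared with $1-1/\ee$ for fixed demand. The ratio is attained by deterministic rounding of a compact linear relaxation, whose integrality gap is also exactly $\rho_R$. If either assumption is dropped, no constant ratio is achievable.
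\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper determines how well one can optimize over the mixed-binary set
\begin{equation}\label{eqn:chi}
\chi=\left\{[x,y]\;\middle|\;
\begin{array}{ll}
\sum_{i\in[m]}x_{ij}\le c_jy_j & \forall j\in[n],\\
\sum_{j\in[n]}x_{ij}\le\max_{j\in[n]}d_{ij}y_j & \forall i\in[m],\\
x_{ij}\ge0,\ y_j\in\{0,1\} & \forall i\in[m],\ \forall j\in[n]
\end{array}\right\}
\end{equation}
of Luo \cite{luo2021} when at most $k$ entries of $y$ may equal one. Here $[m]=\{1,\ldots,m\}$. For rational data $c_j>0$, $d_{ij}\ge0$, $w_{ij}\ge0$ and a positive integer $k\le n$, the problem is
\begin{equation}\label{eqn:scl}
\OPT=\max\Big\{\sum_{i,j}w_{ij}x_{ij}:[x,y]\in\chi_k\Big\},\qquad
\chi_k=\Big\{[x,y]\in\chi:\sum_jy_j\le k\Big\}.
\end{equation}
An algorithm has ratio $\rho$ if it always returns a feasible point of value at least $\rho\,\OPT$.

\subsection{Motivation and background}
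In \eqref{eqn:scl}, $i$ is a customer site and $j$ is a candidate service center of capacity $c_j$. On its own, center $j$ attracts demand $d_{ij}$ from site $i$. A set of open centers attracts the largest of these amounts; this is the \emph{maximum attraction principle}. Each unit of demand from $i$ that is served at $j$ yields utility $w_{ij}$. We write $\val(S)$ for the largest utility obtainable when $S$ is the set of open centers.

The center that attracts a customer need not be the center that serves that customer. For example, take one site and two centers with $c=(1,1)$, $d=(2,0)$ and $w=(1,1)$. Then $\val(\{1\})=1$, $\val(\{2\})=0$ and $\val(\{1,2\})=2$, because demand spills over from the first center to the second. Thus centers can be complements and $\val$ is not submodular, so the classical guarantees for location problems do not apply. We ask whether a constant guarantee survives, and what the best one is.

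Two features of an instance decide the answer. The first is the \emph{consistency} condition of \cite[Definition~1]{luo2020}, which we use in the pairwise form
\begin{equation}\label{eqn:consistent}
d_{ij}>d_{ij'}\ \Longrightarrow\ w_{ij}\ge w_{ij'}\qquad\forall i\in[m],\ \forall j,j'\in[n].
\end{equation}
It holds whenever each site's attraction and utility are both nonincreasing in distance. The second is the spread of the capacities. For a rational $R\ge1$, an \emph{$R$-instance} is a consistent instance with $\max_jc_j\le R\min_jc_j$. Define $\theta_R,\rho_R\in(0,1)$ by
\begin{equation}\label{eqn:rho}
\theta_R+R\rho_R=1,\qquad \rho_R=1-\ee^{-\theta_R}.
\end{equation}
Then $\theta_1$ is the omega constant $\Omega=0.56714\ldots$ and $\rho_1=1-\Omega$. Also $\rho_2\approx0.3126$, and $\rho_R\sim1/R$ as $R\to\infty$.

For every $R$ we give a polynomial-time algorithm with ratio $\rho_R$ on $R$-instances (Theorem~\ref{thm:rounding}). We show that its linear relaxation has integrality gap exactly $\rho_R$ (Theorem~\ref{thm:gap}), and that any larger constant ratio is NP-hard to achieve (Theorem~\ref{thm:hardness}). If the utilities are binary, so that the objective counts the demand served within range, the threshold rises to $1-1/\ee$ for $R=1$ and to $1/R$ for $R\ge2$ (Theorem~\ref{thm:binary}).

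\subsection{Literature review}
Luo \cite{luo2020} introduced problem \eqref{eqn:scl}, with a general budget constraint, and treated its distributionally robust version by exact methods. Consistency is used there to simplify the uncapacitated case. In \cite{luo2021}, Luo gave a lifted formulation of $\chi$ and derived valid and facet-defining inequalities for $\conv(\chi)$, building on the work of Aardal, Pochet and Wolsey \cite{apw1995} for fixed demand. Other forms of decision dependence in location problems appear in \cite{basciftci,luomehrotra}. We know of no earlier approximation guarantee for the capacitated maximum-attraction model.

When demand is fixed, the value of a set of centers is monotone submodular, and the greedy algorithm has ratio $1-1/\ee$ \cite{cfn1977,nwf1978}. The same holds for consistent instances without capacities, where $\val(S)=\sum_i\max_{j\in S}w_{ij}d_{ij}$; see \cite{he2026} for recent work on distance-decay objectives of this form. Feige \cite{feige1998} proved that a larger constant ratio is NP-hard to achieve, already for maximum coverage. Problems in which a request must be covered in two set systems at once were studied by Cygan et al.\ \cite{cygan}, who related them to the densest $k$-subgraph problem. Spillover creates a requirement of this kind, since it needs both an attracting center and a serving center.

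Several of our tools are standard. The last step of the algorithm is the pipage rounding of Ageev and Sviridenko \cite{ageev2004}; see also \cite{ccpv2011}. Pipage rounding has been matched with Label Cover reductions to obtain tight ratios for concave coverage problems \cite{barman,dudycz}, whose objectives are submodular. Our reduction contains Feige's partition gadget \cite{feige1998}. It balances coverage against a linear term, as in \cite{guha1999,svw2017}, and it spreads weight over geometric scales, as in \cite{demaine2008}. The new parts are the transfer of opening probability from serving centers to attracting centers (Lemmas~\ref{lem:routes}--\ref{lem:prob}), its analysis, and the spillover constructions showing that the transfer is optimal.

\section{Approximability of optimization over $\conv(\chi_k)$}
The lifted formulation of \cite{luo2021} replaces $\max_jd_{ij}y_j$ by $\sum_jd_{ij}q_{ij}$, where $0\le q_{ij}\le y_j$ and $\sum_jq_{ij}\le1$. Its linear relaxation is too weak for our purpose. Take $k=1$, $n=m+1$, $c_j=m$ and $d_{ii}=d_{in}=w_{ii}=1$, with all other entries of $d$ and $w$ zero. This is a $1$-instance with $\OPT=1$, but the fractional point $y_n=q_{in}=x_{ii}=1/2$, $y_i=1/(2m)$ has value $m/2$.

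We instead cut each site into \emph{layers}. Let $d^1<\cdots<d^g$ be the distinct positive values among $d_{i1},\ldots,d_{in}$, and let $d^0=0$. For $l\in[g]$, the layer $u=(i,l)$ has size $\delta_u=d^l-d^{l-1}$, attraction set $A_u=\{j:d_{ij}\ge d^l\}$ and utilities $w_{uj}=w_{ij}$. Let $U_i$ be the set of layers of site $i$, and define
\begin{equation}\label{eqn:P}
\cP=\left\{[z,y]\;\middle|\;
\begin{array}{ll}
\sum_u\delta_uz_{uj}\le c_jy_j & \forall j,\\
\sum_jz_{uj}\le1,\quad \sum_jz_{uj}\le\sum_{j\in A_u}y_j & \forall u,\\
0\le z_{uj}\le y_j & \forall u,\ \forall j,\\
0\le y_j\le1 & \forall j
\end{array}\right\}.
\end{equation}
A layer $u$ is \emph{active} if some center in $A_u$ is open.

\begin{proposition}\label{prop:layers}
For binary $y$, we have $[x,y]\in\chi$ if and only if there is a point $[z,y]\in\cP$ with $x_{ij}=\sum_{u\in U_i}\delta_uz_{uj}$ for all $i,j$.
\end{proposition}
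\begin{proof}
The active layers of site $i$ have total size $D_i=\max_jd_{ij}y_j$. If $[z,y]\in\cP$, then $\sum_jz_{uj}$ is at most one on active layers and zero on the others, so $[x,y]\in\chi$. Conversely, given $[x,y]\in\chi$, put $z_{uj}=x_{ij}/D_i$ for active $u\in U_i$ and $z_{uj}=0$ otherwise. This point lies in $\cP$ and gives back $x$.
\end{proof}

It follows that $\OPT$ is at most the value of the polynomial-size linear program
\begin{equation}\label{eqn:lp}
\LP=\max\Big\{\sum_{u,j}\delta_uw_{uj}z_{uj}:[z,y]\in\cP,\ \sum_jy_j\le k\Big\}.
\end{equation}

The equations \eqref{eqn:rho} can be explained informally as follows. Suppose that each center $j$ is opened with probability $\theta y_j$. This uses $\theta k$ centers and retains a fraction $\rho=1-\ee^{-\theta}$ of the flow that is served where it is attracted. Spillover may be lost almost entirely, because it needs two open centers. By consistency, spillover can instead be served by the center that attracts it, with no loss of utility. That center must then be opened more often. The total flow is at most $Rk\min_jc_j$, so serving a fraction $\rho$ of it takes at most $R\rho k$ further centers. This gives $\theta+R\rho=1$.

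Two obstacles remain. An increased probability may exceed one, which is handled in Lemma~\ref{lem:prob}. Also, the two kinds of service may overlap on the same layer and waste capacity, which is handled by Lemmas~\ref{lem:rates} and~\ref{lem:estimators}.

\subsection{Technical lemmas for rounding and for the matching bounds}
Call a pair of positive numbers $(\theta,\rho)$ \emph{admissible} if
\begin{equation}\label{eqn:admissible}
\theta+R\rho\le1,\qquad \rho\le1-(1-\theta/n)^n,\qquad \theta^2\le4\rho^2(1-\theta).
\end{equation}
An admissible pair satisfies $\rho\le\theta<1$.

\begin{lemma}\label{lem:param}
A rational admissible pair with $\rho\ge\rho_R$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
We first check the third condition for $(\theta_R,\rho_R)$. It states that $(\theta/(1-\ee^{-\theta}))^2\le4(1-\theta)$ at $\theta=\theta_R$. The left side increases with $\theta$, the right side decreases, and $\theta_R\le\Omega$. It therefore suffices to take $\theta=\Omega$, where $1-\ee^{-\Omega}=1-\Omega$. Since $\Omega<0.5672$, we have $\Omega^2<0.322<0.324<4(1-\Omega)^3$, as required.

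Let $\varepsilon=1/(8n(R+1)^3)$. Using $\ln(1-\xi)\le-\xi-\xi^2/2$, $\ee^{-\theta_R}>1/2$ and $\theta_R\ge1/(R+1)$, we obtain
\[
(1-\theta_R/n)^n\le\ee^{-\theta_R-\theta_R^2/(2n)}\le\ee^{-\theta_R}-\frac{\theta_R^2}{8n}\le1-\rho_R-(R+1)\varepsilon.
\]
Find a rational $\rho\in[\rho_R,\rho_R+\varepsilon]$ by bisection, and put $\theta=1-R\rho$. Then $0<\theta_R-R\varepsilon\le\theta\le\theta_R$, so the first and third conditions hold. The function $(1-\theta/n)^n$ is $1$-Lipschitz on $[0,1]$. Hence $1-(1-\theta/n)^n\ge\rho_R+\varepsilon\ge\rho$.
\end{proof}

For the next three lemmas, fix a consistent instance, a point $[z,y]\in\cP$ and an admissible pair $(\theta,\rho)$. All constructions take polynomial time when these data are rational.

A \emph{route} is a triple $r=(u,a,s)$ in which $a\in A_u$ and either $s=a$ or $s\in[n]\setminus A_u$. We call $a(r)=a$ its \emph{attractor} and $s(r)=s$ its \emph{server}, and we write $\delta_r=\delta_u$. By \eqref{eqn:consistent}, every route satisfies
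\begin{equation}\label{eqn:dominate}
w_{ua}\ge w_{us}.
\end{equation}
Let $\Gamma_u$ be the set of routes of layer $u$. For $\tau\ge0$, let $\Gamma_{u\tau}=\{r\in\Gamma_u:w_{u,s(r)}\ge\tau\}$.

\begin{lemma}\label{lem:routes}
There are amounts $f_r\ge0$ such that, for all $u$ and $j$,
\begin{equation}\label{eqn:routes}
\sum_{r\in\Gamma_u:\,s(r)=j}f_r=z_{uj},\qquad
\sum_{r\in\Gamma_u:\,j\in\{a(r),s(r)\}}f_r\le y_j.
\end{equation}
\end{lemma}
\begin{proof}
Put $f_{(u,a,a)}=z_{ua}$ for $a\in A_u$. By \eqref{eqn:P},
\[
\sum_{s\notin A_u}z_{us}\le\sum_{a\in A_u}(y_a-z_{ua}),
\]
and every term on the right is nonnegative. Split each positive $z_{us}$ with $s\notin A_u$ among the routes $(u,a,s)$ in proportion to $y_a-z_{ua}$, and give all remaining routes amount zero. For $j\in A_u$, the second sum in \eqref{eqn:routes} is at most $z_{uj}+(y_j-z_{uj})$. For $j\notin A_u$, it equals $z_{uj}\le y_j$.
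\end{proof}

Define the flow attracted by center $j$, and the fraction of it that fits there, by
\[
M_j=\sum_{r:\,a(r)=j}\delta_rf_r,\qquad \beta_j=\min\{1,\,c_jy_j/M_j\},
\]
with $\beta_j=1$ if $M_j=0$. We next choose a target amount $t_r$ of each route to be served at its attractor.

\begin{lemma}\label{lem:rates}
There are numbers $t_r\in[\rho f_r,\theta f_r]$ with the following properties for every layer $u$.
\newline
\emph{(a)} $\sum_{r\in\Gamma_u}t_r\le\rho\sum_{r\in\Gamma_u}(1+\beta_{a(r)})f_r$.
\newline
\emph{(b)} For every $\tau\ge0$, either $t_r=\theta f_r$ for all $r\in\Gamma_{u\tau}$, or
\[
\sum_{r\in\Gamma_{u\tau}}t_r\ge\rho\sum_{r\in\Gamma_{u\tau}}(1+\beta_{a(r)})f_r.
\]
\end{lemma}
\begin{proof}
Start from $t_r=\rho f_r$, and give layer $u$ an allowance of $\rho\sum_{r\in\Gamma_u}\beta_{a(r)}f_r$. Go through $\Gamma_u$ in order of nonincreasing $w_{u,s(r)}$. Spend the allowance on raising each $t_r$ towards $\theta f_r$, until either the allowance or the list ends. This gives (a). Each $\Gamma_{u\tau}$ is an initial segment of the list. If one of its routes has $t_r<\theta f_r$, then the whole allowance was spent inside $\Gamma_{u\tau}$, which gives (b).
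\end{proof}

The targets may overload an attractor. We therefore assign only $h_r\in[0,t_r]$ to the attractor, and leave $\theta f_r-h_r$ with the server. The resulting load on center $j$ is
\[
L_j(h)=\sum_{r:\,a(r)=j}\delta_rh_r+\sum_{r:\,s(r)=j}\delta_r(\theta f_r-h_r).
\]
Choose $h$ to maximize $\sum_rh_r$ subject to $0\le h\le t$ and $L_j(h)\le c_j$ for all $j$. This linear program is feasible because $L_j(0)\le\theta c_jy_j$. Define the opening probabilities
\begin{equation}\label{eqn:p}
p_j=\max\{\theta y_j,\;L_j(h)/c_j\}\in[0,1].
\end{equation}

\begin{lemma}\label{lem:prob}
\emph{(a)} If $p_j<1$, then $h_r=t_r$ for all routes with $a(r)=j$, and $\rho y_j\le\beta_jp_j$.
\newline
\emph{(b)} If $b_j\le c_j\le Rb_j$ for all $j$, then $\sum_jb_jp_j\le\sum_jb_jy_j$.
\end{lemma}
\begin{proof}
(a) We have $L_j(h)<c_j$. Raising $h_r$ for a route with $a(r)=j$ increases no load other than $L_j$. Hence $h_r=t_r$ by optimality. It follows that $c_jp_j\ge L_j(h)\ge\rho M_j$. This proves $\rho y_j\le\beta_jp_j$ when $\beta_j<1$. When $\beta_j=1$, use $p_j\ge\theta y_j\ge\rho y_j$.

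(b) Let $T=\{j:L_j(h)>\theta c_jy_j\}$. If $h_r<t_r$, then $p_{a(r)}=1$ by (a), so $a(r)\in T$. Raising $h_r$ to $t_r$ adds to the load of $a(r)$ exactly what it removes from the load of $s(r)$. It therefore cannot decrease the total load on $T$, and
\begin{equation}\label{eqn:excess}
\sum_jb_j(p_j-\theta y_j)\le\sum_{j\in T}\big(L_j(h)-\theta c_jy_j\big)\le\sum_{j\in T}\big(L_j(t)-\theta c_jy_j\big).
\end{equation}
Since $t_r\ge\rho f_r$, the second sum in $L_j(t)$ is at most $(\theta-\rho)c_jy_j$. Together with $\beta_jM_j\le c_jy_j$, this gives
\[
L_j(t)-\theta c_jy_j\le\sum_{r:\,a(r)=j}\delta_rt_r-\rho c_jy_j\le\sum_{r:\,a(r)=j}\delta_r(t_r-\rho\beta_jf_r).
\]
The terms of the last sum are nonnegative, so we may add them over all $j$. By Lemma~\ref{lem:rates}(a), the right side of \eqref{eqn:excess} is then at most
\[
\rho\sum_r\delta_rf_r\le\rho\sum_jc_jy_j\le R\rho\sum_jb_jy_j.
\]
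The claim follows from $\theta+R\rho\le1$.
\end{proof}

Call a multilinear polynomial \emph{submodular} if its mixed second derivatives are nonpositive on $[0,1]^n$.

\begin{lemma}\label{lem:estimators}
Let $\alpha,p\in[0,1]^n$ and $\mu=\alpha^\top p<1$. The polynomials
\begin{align*}
\phi_1(Y)&=1-\prod_j(1-\alpha_jY_j),\\
\phi_2(Y)&=\alpha^\top Y-\frac{(\alpha^\top Y-\mu)^2+\sum_j\alpha_j^2Y_j(1-Y_j)}{4(1-\mu)}
\end{align*}
are multilinear and submodular, and both are at most $\min\{1,\alpha^\top Y\}$ for binary $Y$. Moreover,
\[
\phi_1(p)\ge1-(1-\mu/n)^n,\qquad
\phi_2(p)\ge\mu-\frac{\sum_j\alpha_j^2p_j}{4(1-\mu)}.
\]
\end{lemma}
\begin{proof}
The terms $Y_j^2$ cancel in $\phi_2$, and submodularity of both polynomials follows by differentiation. The upper bound on $\phi_1$ is the union bound. For $\phi_2$ and binary $Y$, put $X=\alpha^\top Y$. Then $(X-\mu)^2=((X-1)+(1-\mu))^2\ge4(1-\mu)\max\{X-1,0\}$, which gives the upper bound. The bound on $\phi_1(p)$ is the inequality of arithmetic and geometric means. The bound on $\phi_2(p)$ follows by substitution.
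\end{proof}

The last lemma is used for the matching bounds. From now on, $\lambda=\ee^{-\theta_R}$.

\begin{lemma}\label{lem:ineq}
Let $\xi,\ell,\ell'\ge0$ and $D\ge2$. The following hold.
\newline
\emph{(a)} $1-\ee^{-\xi}+\lambda(1-\xi)\le\rho_R(1+\lambda R)$.
\newline
\emph{(b)} $1-(1-1/D)^{D\xi}\le1-\ee^{-\xi}+1/D$.
\newline
\emph{(c)} $\sum_{l\ge1}\min\{2^l,\ell\ell'2^{-l}\}\le2(\ell+\ell')$.
\end{lemma}
\begin{proof}
(a) The left side is concave and has its maximum at $\xi=\theta_R$, where it equals $\rho_R+\lambda R\rho_R$.

(b) Since $\ln(1-1/D)\ge-1/(D-1)$, we have
\[
(1-1/D)^{D\xi}\ge\ee^{-\xi}\ee^{-\xi/(D-1)}\ge\ee^{-\xi}-\frac{\xi\ee^{-\xi}}{D-1}.
\]
Now use $\xi\ee^{-\xi}\le1/2$ and $2(D-1)\ge D$.

(c) Split the sum according to whether $2^l\le\sqrt{\ell\ell'}$. Each part is a geometric series with sum at most $2\sqrt{\ell\ell'}\le\ell+\ell'$.
\end{proof}

\subsection{Approximation guarantees and matching bounds}

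\begin{theorem}[Rounding]\label{thm:rounding}
Given an $R$-instance and a feasible point $[z,y]$ of \eqref{eqn:lp}, one can find in deterministic polynomial time a set $S$ with $|S|\le k$ and
\[
\val(S)\ge\rho_R\sum_{u,j}\delta_uw_{uj}z_{uj}.
\]
In particular, there is a polynomial-time algorithm with ratio $\rho_R$ on $R$-instances.
\end{theorem}
\begin{proof}
Take $(\theta,\rho)$ from Lemma~\ref{lem:param}, and construct $f$, $t$, $h$ and $p$ as above. Lemma~\ref{lem:prob}(b), with every $b_j$ equal to the smallest capacity, gives $\sum_jp_j\le k$. We will bound $\val$ from below by a submodular polynomial that is large at $p$, and then round $p$.

\emph{Step 1: dividing the capacities.} Call a layer $u$ \emph{secured} if $p_j=1$ for some $j\in A_u$. Let $\iota_u=1$ if $u$ is secured and $\iota_u=0$ otherwise. For $\tau\ge0$, define the vector $\alpha^{u\tau}$ by
\begin{equation}\label{eqn:alpha}
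p_j\alpha^{u\tau}_j=\sum_{r\in\Gamma_{u\tau}:\,a(r)=j}h_r+\iota_u\sum_{r\in\Gamma_{u\tau}:\,s(r)=j}(\theta f_r-h_r),
\end{equation}
with $\alpha^{u\tau}_j=0$ if $p_j=0$. By \eqref{eqn:routes}, the right side is at most $\theta y_j\le p_j$. Hence \eqref{eqn:alpha} holds for all $j$, and $\alpha^{u\tau}\in[0,1]^n$. Clearly $\alpha^{u\tau}\le\alpha^{u0}$. By \eqref{eqn:dominate}, $\alpha^{u\tau}_j>0$ implies $w_{uj}\ge\tau$. Since $L_j(h)\le c_jp_j$, we also have
\begin{equation}\label{eqn:cap}
\sum_u\delta_u\alpha^{u0}_j\le c_j\qquad\forall j.
\end{equation}

Let $S$ contain every $j$ with $p_j=1$, and let $Y$ be its incidence vector. Each $j\in S$ offers to serve the fraction $\alpha^{u0}_j$ of layer $u$. The layer accepts offers in order of nonincreasing $w_{uj}$, the last one possibly in part, until it is fully served or the offers run out. Capacities are respected by \eqref{eqn:cap}. A secured layer is active, and an unsecured layer receives positive offers only from centers in $A_u$. Thus only active layers are served, and the assignment is feasible by Proposition~\ref{prop:layers}. The fraction of layer $u$ served with utility at least $\tau$ is
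\[
\min\Big\{1,\sum_{j\in S:\,w_{uj}\ge\tau}\alpha^{u0}_j\Big\}\ge\min\{1,(\alpha^{u\tau})^\top Y\}.
\]
Integrating over $\tau$ gives
\begin{equation}\label{eqn:lower}
\val(S)\ge\sum_u\delta_u\int_0^\infty\min\{1,(\alpha^{u\tau})^\top Y\}\,d\tau.
\end{equation}

\emph{Step 2: the value at $p$.} Fix $u$ and $\tau$, and write $\alpha=\alpha^{u\tau}$, $\mu=\alpha^\top p$ and
\[
F=\sum_{r\in\Gamma_{u\tau}}f_r=\sum_{j:\,w_{uj}\ge\tau}z_{uj}\le1.
\]
Summing \eqref{eqn:alpha} over $j$ gives $\mu\le\theta F$, with equality if $u$ is secured. We choose a polynomial $\phi^{u\tau}$ from Lemma~\ref{lem:estimators} so that $\phi^{u\tau}(p)\ge\rho F$.

If $\mu=\theta F$, choose $\phi_1$. Concavity in $F$ and \eqref{eqn:admissible} give
\[
\phi_1(p)\ge1-(1-\theta F/n)^n\ge F\big(1-(1-\theta/n)^n\big)\ge\rho F.
\]

If $\mu<\theta F$, choose $\phi_2$. In this case $u$ is unsecured, so Lemma~\ref{lem:prob}(a) applies to every $j\in A_u$. Hence $h_r=t_r$ on $\Gamma_u$ and $\mu=\sum_{r\in\Gamma_{u\tau}}t_r$. Put $H=\sum_{r\in\Gamma_{u\tau}}\beta_{a(r)}f_r$. The first alternative of Lemma~\ref{lem:rates}(b) fails, so $\mu\ge\rho F+\rho H$. For $j\in A_u$ with $p_j>0$, Lemma~\ref{lem:prob}(a) also gives $\alpha_j\le\theta y_j/p_j\le\theta\beta_j/\rho$. Therefore
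\[
\sum_j\alpha_j^2p_j=\sum_{r\in\Gamma_{u\tau}}\alpha_{a(r)}t_r\le\frac{\theta^2}{\rho}H.
\]
Since $\mu\le\theta$, the third condition in \eqref{eqn:admissible} yields
\[
\phi_2(p)\ge\rho F+\Big(\rho-\frac{\theta^2}{4\rho(1-\theta)}\Big)H\ge\rho F.
\]

Let $\Phi=\sum_u\delta_u\int_0^\infty\phi^{u\tau}\,d\tau$. The polynomial $\phi^{u\tau}$ changes only at the values $\tau=w_{uj}$, and it vanishes beyond the largest of them. So $\Phi$ is a multilinear submodular polynomial that can be evaluated exactly in polynomial time. Integrating the bounds above gives
\[
\Phi(p)\ge\rho\sum_{u,j}\delta_uw_{uj}z_{uj}.
\]

\emph{Step 3: pipage rounding.} Start at $p$. While two coordinates are fractional, consider the line on which one of them increases and the other decreases at the same rate. By submodularity, $\Phi$ is convex on this line. We can therefore move along it, without decreasing $\Phi$, until one of the two coordinates is integral. If a single fractional coordinate remains, $\Phi$ is affine in it, and we round it in the better direction. We reach a binary vector $Y$ with $\Phi(Y)\ge\Phi(p)$ and $\sum_jY_j\le\lceil\sum_jp_j\rceil\le k$. Integral coordinates are never changed, so \eqref{eqn:lower} applies to the support $S$ of $Y$. By Lemma~\ref{lem:estimators}, $\val(S)\ge\Phi(Y)$, which completes the proof.
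\end{proof}

The next two constructions use \emph{large} centers of capacity $R$ and \emph{small} centers of capacity $1$; we keep these names when $R=1$. Each site has a single positive demand value, taken at the centers said to attract it. Unspecified entries of $d$ and $w$ are zero. In both constructions, every center that attracts a site gives that site its largest utility, so \eqref{eqn:consistent} holds. The utility $\lambda$ may be replaced by a nearby rational number, since this changes all objective values by a factor arbitrarily close to one.

\begin{theorem}[Integrality gap]\label{thm:gap}
The infimum of $\OPT/\LP$ over $R$-instances with $\LP>0$ is $\rho_R$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rounding}, the infimum is at least $\rho_R$. For integers $N,K\ge2$, take $NK$ large centers and $K$ small centers, and let $k=N+1$. There are two kinds of sites.
\begin{itemize}
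\item For each set $A$ of $K$ large centers there is a \emph{cover site}. The centers in $A$ attract it with demand $1/\binom{NK}{K}$ and give it utility $N$.
\item For each small center $a$ and large center $s$ there is a \emph{spill site}. Center $a$ attracts it with demand $(R-1/N)/K$. Both $a$ and $s$ give it utility $\lambda$.
\end{itemize}
Each site is a single layer. Put $y_j=1/K$ for all $j$. Put $z_{uj}=1/K$ between each cover site and its $K$ centers, and between each spill site and its large center. Every large center has load $1/(NK)+(R-1/N)/K=R/K$. The point is therefore feasible, and $\LP\ge N+\lambda(NR-1)$.

Now open $\xi N$ large centers and at most $k-\xi N$ small ones. As $K\to\infty$ with $N$ fixed, the fraction of active cover sites tends to $1-(1-1/N)^{N\xi}$. The small centers earn at most $\lambda(k-\xi N)$. At most $k^2$ spill sites have both of their centers open, so the large centers earn at most $k^2R/K$ from spill sites. Lemma~\ref{lem:ineq}(a,b) gives
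\[
\limsup_{K\to\infty}\OPT\le N\rho_R(1+\lambda R)+2.
\]
Letting $N\to\infty$ proves the claim.
\end{proof}

To pass from this relaxation to all polynomial-time algorithms, we use Label Cover. An instance consists of a biregular bipartite graph $(V,V',E)$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns $\sigma_v\in\Sigma$ to each $v\in V$ and $\sigma'_{v'}\in\Sigma'$ to each $v'\in V'$. It satisfies $e=(v,v')$ if $\pi_e(\sigma_v)=\sigma'_{v'}$. The PCP theorem \cite{almss1998} and parallel repetition \cite{raz1998}, applied to the regular instances of \cite{feige1998}, give the following statement.
\begin{quote}
For every $\eta>0$ there are finite sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\eta$ of the edges.
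\end{quote}

\begin{theorem}[Hardness]\label{thm:hardness}
For every rational $R\ge1$ and every $\epsilon>0$, it is NP-hard to achieve ratio $\rho_R+\epsilon$ on $R$-instances.
\end{theorem}
\begin{proof}
Fix an integer $D\ge2$, and put
\[
J=D^2,\qquad Q=2^{J+1}D^2,\qquad \eta=\frac{1}{2^JD^3Q^2}.
\]
Take a Label Cover instance for this $\eta$. Replace each vertex of $V$ by $D|V'|$ copies and each vertex of $V'$ by $|V|$ copies. Join all copies of adjacent vertices, with the same map. This preserves biregularity. It also preserves the largest satisfiable fraction of edges, as one sees by choosing a random copy of each vertex. We may thus assume that $N:=|V|=D|V'|$.

Create a large center $(v,\sigma)$ for each $v\in V$ and $\sigma\in\Sigma$, and a small center $(v',\sigma')$ for each $v'\in V'$ and $\sigma'\in\Sigma'$. Let $k=|V|+|V'|=N(1+1/D)$. The sites are as follows.
\begin{itemize}
\item A \emph{cover site} is given by a vertex $v'\in V'$, a sequence of edges $e_g=(v_g,v')$ for $g\in[D]$, with repetitions allowed, and a function $\zeta:\Sigma'\to[D]$. It is attracted by each large center $(v_g,\sigma)$ with $\zeta(\pi_{e_g}(\sigma))=g$, and these centers give it utility $N$. All cover sites have the same demand value, and these values sum to $1$.
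\item A \emph{spill site} is given by an edge $e=(v,v')$, a scale $l\in[J]$ and a function $\zeta:\Sigma'\to[2^l]$. It is attracted by each small center $(v',\sigma')$ with $\zeta(\sigma')=1$, with demand
\[
\frac{NR}{|E|\,J}\cdot\frac{2^l}{2^{l|\Sigma'|}}.
\]
It has utility $\lambda$ at these centers and at each large center $(v,\sigma)$ with $\zeta(\pi_e(\sigma))=1$.
\end{itemize}
For fixed $D$ and $R$, this is an $R$-instance of polynomial size.

\emph{Completeness.} Suppose that a labeling satisfies all edges, and open the $k$ corresponding centers. Every cover site is attracted by the open center at $v_g$, where $g=\zeta(\sigma'_{v'})$. Serve it there. This takes one unit of capacity in total and earns $N$. A spill site of $e=(v,v')$ with $\zeta(\sigma'_{v'})=1$ is active and has utility $\lambda$ at $(v,\sigma_v)$. These sites have total demand $NR/|E|$ for each edge, and hence $R$ for each $v\in V$. They can fill all remaining capacity of the open large centers. Since $N\ge D$,
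\begin{equation}\label{eqn:yes}
\OPT\ge N+\lambda(NR-1)\ge N(1+\lambda R-1/D).
\end{equation}

\emph{Soundness.} Suppose that every labeling satisfies at most a fraction $\eta$ of the edges. Open any set of at most $k$ centers, of which $\xi N$ are large. For a vertex $v$ on either side, let $\Lambda_v$ be the set of labels of its open centers, and let $\ell_v=|\Lambda_v|$. Call $v$ \emph{crowded} if $\ell_v>Q$. For a uniformly random edge $(v,v')$, biregularity gives
\begin{equation}\label{eqn:lists}
\Ex\,\ell_v=\xi\le2,\qquad \Ex(\ell_v+\ell_{v'})\le k/|V'|\le2D.
\end{equation}
Each of the following events has probability at most $Q^2\eta$.
\begin{itemize}
\item[(i)] For a uniform edge $e=(v,v')$, neither endpoint is crowded and $\pi_e(\Lambda_v)$ meets $\Lambda_{v'}$.
\item[(ii)] For a uniform $v'$ and two independent uniform edges $e_1=(v_1,v')$ and $e_2=(v_2,v')$, neither $v_1$ nor $v_2$ is crowded and $\pi_{e_1}(\Lambda_{v_1})$ meets $\pi_{e_2}(\Lambda_{v_2})$.
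\end{itemize}
For (i), label every vertex independently and uniformly from its list, using an arbitrary label when the list is empty. For (ii), label $V$ in the same way. Then let each $v'$ independently choose a uniform edge $e_2=(v_2,v')$ and take the image under $\pi_{e_2}$ of a fresh label drawn in the same way from $\Lambda_{v_2}$. In each case the expected fraction of satisfied edges is at least $Q^{-2}$ times the probability of the event, which proves the bound.

We now bound three contributions to the utility. First, each small center earns at most $\lambda$, so the small centers together earn at most
\begin{equation}\label{eqn:small}
\lambda N(1-\xi+1/D).
\end{equation}

Second, choose a uniformly random cover site. By \eqref{eqn:lists}, some $v_g$ is crowded with probability at most $2D/Q\le1/D$. By (ii), the probability that none is crowded but two of the sets $\pi_{e_g}(\Lambda_{v_g})$ meet is at most $D^2Q^2\eta\le1/D$. If these sets are pairwise disjoint, each label in their union independently makes the site active with probability $1/D$, over the choice of $\zeta$. The site is then active with probability at most $1-(1-1/D)^{\sum_g\ell_{v_g}}$. The exponent has unconditional mean $D\xi$. By Jensen's inequality and Lemma~\ref{lem:ineq}(b), the cover sites contribute at most
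\begin{equation}\label{eqn:cover}
N(1-\ee^{-\xi}+3/D).
\end{equation}

Third, consider spill sites served with positive utility at large centers. For $e=(v,v')$, let $P_{el}$ be the probability that a uniform $\zeta:\Sigma'\to[2^l]$ takes the value $1$ both somewhere on $\Lambda_{v'}$ and somewhere on $\pi_e(\Lambda_v)$. The flow in question is at most
\[
NR\cdot\Ex_e\,G_e,\qquad\text{where }G_e=\frac1J\sum_{l=1}^J2^lP_{el}\le2^J.
\]
Call $e$ bad if it has a crowded endpoint or if $\pi_e(\Lambda_v)$ meets $\Lambda_{v'}$. By \eqref{eqn:lists} and (i), the fraction of bad edges is at most $2D/Q+Q^2\eta\le2^{-J}\cdot2/D$. They contribute at most $2/D$ to $\Ex_e\,G_e$. On any other edge the two label sets are disjoint, so
\[
2^lP_{el}\le\min\{2^l,\ell_v\ell_{v'}2^{-l}\}.
\]
By Lemma~\ref{lem:ineq}(c) and \eqref{eqn:lists}, these edges contribute at most $4D/J=4/D$ to $\Ex_e\,G_e$. The third contribution to the utility is therefore at most
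\begin{equation}\label{eqn:spill}
6\lambda NR/D.
\end{equation}

Adding \eqref{eqn:small}--\eqref{eqn:spill} and applying Lemma~\ref{lem:ineq}(a), we obtain
\[
\OPT\le N\big(\rho_R(1+\lambda R)+10R/D\big).
\]
The ratio of this bound to \eqref{eqn:yes} tends to $\rho_R$ as $D\to\infty$. For a sufficiently large constant $D$, an algorithm with ratio $\rho_R+\epsilon$ would distinguish the two cases.
\end{proof}

The reduction uses two different positive utilities. With only one, a better ratio is possible, although the example in the introduction shows that $\val$ is still not submodular. The \emph{greedy algorithm} starts with no open center and, $k$ times, opens a center that increases $\val$ the most.

\begin{theorem}\label{thm:binary}
On $R$-instances with $w_{ij}\in\{0,1\}$, the greedy algorithm has ratio $1-1/\ee$ if $R=1$, and ratio $1/R$ if $R\ge2$. In both cases it is NP-hard to achieve any larger constant ratio.
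\end{theorem}
\begin{proof}
By Proposition~\ref{prop:layers}, $\val(S)$ is the maximum flow value in the following network $\mathcal N(S)$. The source is joined to each active layer $u$ with capacity $\delta_u$. Each active layer $u$ is joined, with infinite capacity, to each $j\in S$ with $w_{uj}=1$. Each $j\in S$ is joined to the sink with capacity $c_j$.

Let $O$ be an optimal set, and suppose that $\Delta=\OPT-\val(S)>0$. We claim that some $j\in O\setminus S$ satisfies
\begin{equation}\label{eqn:gain}
\val(S\cup\{j\})-\val(S)\ge\min\{c_j,\Delta/k\}.
\end{equation}
Fix a maximum flow of $\mathcal N(S)$. By flow decomposition, its residual network in $\mathcal N(S\cup O)$ contains simple source--sink paths of total value at least $\Delta$ that jointly respect the residual capacities. By maximality, each path contains a \emph{new} node, that is, a node outside $\mathcal N(S)$. New nodes carry no flow. Hence a new layer can be entered only from the source, and a new center can be left only to the sink.

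Suppose that a path begins with a new layer $u$, followed by a center $s$. Then some $j\in A_u\cap(O\setminus S)$ has $w_{uj}=1$. Indeed, if $s\in A_u$ we take $j=s$, and otherwise any $j\in A_u\cap O$ works by \eqref{eqn:dominate}. Replace the path by the direct path through $u$ and $j$, with the same value.

Every path now reaches the sink through a new center $j$ and lies in $\mathcal N(S\cup\{j\})$. For some $j$, these paths have total value at least $\Delta/k$. They jointly respect all residual capacities except possibly $c_j$. Scaling them down if necessary proves \eqref{eqn:gain}.

Every $j$ satisfies $\OPT\le kRc_j$. If $R=1$, each greedy step therefore gains at least $\Delta/k$, and the final value is at least $(1-(1-1/k)^k)\OPT\ge(1-1/\ee)\OPT$. If $R\ge2$, suppose that the final value is below $\OPT/R$. Then $\Delta\ge\OPT/R$ at every step. Each of the $k$ steps gains at least $\OPT/(kR)$, a contradiction.

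Maximum coverage is the case $d_{ij}=w_{ij}\in\{0,1\}$ and $c_j=m$, so the hardness for $R=1$ follows from \cite{feige1998}. For $R\ge2$, delete the cover sites in the proof of Theorem~\ref{thm:hardness} and replace $\lambda$ by $1$. In the completeness case $\OPT\ge NR$. In the soundness case, \eqref{eqn:small} and \eqref{eqn:spill} give $\OPT\le N(1+7R/D)$. Taking $D$ large completes the proof.
\end{proof}

We finish with two consequences. The first shows that both assumptions in Theorem~\ref{thm:rounding} are needed.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a positive constant ratio on consistent instances with arbitrary capacities. The same holds for instances with equal capacities and arbitrary nonnegative utilities.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:hardness} and $\rho_R<1/R$. For the second, use that reduction with $R=1$, delete the cover sites, and set all utilities at small centers to zero. Then $\OPT\ge\lambda N$ in the completeness case, and $\OPT\le6\lambda N/D$ in the soundness case by \eqref{eqn:spill}.
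\end{proof}

The second gives a polyhedral form of Theorem~\ref{thm:rounding} and extends it to the budget constraint of \cite{luo2020}.

\begin{corollary}\label{cor:ext}
\emph{(a)} Suppose that $\max_jc_j\le R\min_jc_j$. Let $[z,y]$ be feasible for \eqref{eqn:lp}, and put $x_{ij}=\sum_{u\in U_i}\delta_uz_{uj}$. Then there is a single point $[x',y']\in\conv(\chi_k)$ with $w^\top x'\ge\rho_Rw^\top x$ for all $w\ge0$ satisfying \eqref{eqn:consistent}.
\newline
\emph{(b)} In a consistent instance, replace $\sum_jy_j\le k$ by $\sum_jb_jy_j\le B$, where $0<b_j\le\epsilon B$ and $\epsilon<1$. If the ratios $c_j/b_j$ differ by a factor of at most $R$, then ratio $(1-\epsilon)\rho_R$ is achievable in polynomial time.
\end{corollary}
\begin{proof}
(a) The vectors $w\ge0$ that satisfy \eqref{eqn:consistent} and $\sum_{i,j}w_{ij}=1$ form a polytope. For each of them, the proof of Theorem~\ref{thm:rounding} gives a point of $\chi_k$ with $w^\top(x'-\rho_Rx)\ge0$. The minimax theorem gives one point of $\conv(\chi_k)$ that works for all of them.

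(b) Scale $b$ and $B$ so that $b_j\le c_j\le Rb_j$. Solve \eqref{eqn:lp} with the budget constraint, and multiply the solution by $1-\epsilon$. The resulting point is in $\cP$, and Lemma~\ref{lem:prob}(b) gives $b^\top p\le(1-\epsilon)B$. Steps 1 and 2 of Theorem~\ref{thm:rounding} are unchanged. In Step 3, move coordinates $j$ and $j'$ at rates $1/b_j$ and $-1/b_{j'}$. This preserves the cost, and $\Phi$ is still convex along the line. Rounding the last fractional coordinate costs at most $\epsilon B$.
\end{proof}

\section{Conclusion}
For consistent utilities, the approximability of the maximum-attraction problem is determined by the ratio of the capacities. Spillover lowers the threshold from $1-1/\ee$ to $1-\Omega$ even when all capacities are equal. The layered relaxation already attains the threshold for every $R$. Consequently, unless $\mathrm{P}=\mathrm{NP}$, no family of valid inequalities for $\conv(\chi_k)$ that can be separated in polynomial time improves its worst-case integrality gap on $R$-instances, although such inequalities may help on particular instances.

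Two side questions remain open. For binary utilities and $1<R<2$, the proof of Theorem~\ref{thm:binary} places the threshold between $1/2$ and $\min\{1-1/\ee,1/R\}$. We also do not know whether Corollary~\ref{cor:ext}(b) holds without the assumption that each center costs a small part of the budget.

\begin{thebibliography}{99}
\bibitem{apw1995} K. Aardal, Y. Pochet, L. A. Wolsey, Capacitated facility location: valid inequalities and facets, Math. Oper. Res. 20 (1995) 562--582.
\bibitem{ageev2004} A. A. Ageev, M. I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004) 307--328.
\bibitem{almss1998} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501--555.
\bibitem{barman} S. Barman, O. Fawzi, P. Ferm\'e, Tight approximation guarantees for concave coverage problems, arXiv:2010.00970.
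\bibitem{basciftci} B. Basciftci, S. Ahmed, S. Shen, Distributionally robust facility location problem under decision-dependent stochastic demand, arXiv:1912.05577.
\bibitem{ccpv2011} G. Calinescu, C. Chekuri, M. P\'al, J. Vondr\'ak, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011) 1740--1766.
\bibitem{cfn1977} G. Cornu\'ejols, M. L. Fisher, G. L. Nemhauser, Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms, Management Sci. 23 (1977) 789--810.
\bibitem{cygan} M. Cygan, F. Grandoni, S. Leonardi, M. Mucha, M. Pilipczuk, P. Sankowski, Approximation algorithms for union and intersection covering problems, arXiv:1102.5105.
\bibitem{demaine2008} E. D. Demaine, U. Feige, M. Hajiaghayi, M. R. Salavatipour, Combination can be hard: approximability of the unique coverage problem, SIAM J. Comput. 38 (2008) 1464--1483.
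\bibitem{dudycz} S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat, Tight approximation for proportional approval voting, in: Proc. IJCAI 2020.
\bibitem{feige1998} U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998) 634--652.
\bibitem{guha1999} S. Guha, S. Khuller, Greedy strikes back: improved facility location algorithms, J. Algorithms 31 (1999) 228--248.
\bibitem{he2026} Z. He, T. C. E. Cheng, J. Dong, When is heterogeneous distance-decay facility location tractable? A structural classification, exact methods, and a real-world study, arXiv:2607.16764.
\bibitem{luo2020} F. Luo, A distributionally-robust service center location problem with decision dependent demand induced from a maximum attraction principle, arXiv:2011.12514.
\bibitem{luo2021} F. Luo, Polyhedral analysis of a polytope from a service center location problem with a type of decision-dependent customer demand, arXiv:2112.05252.
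\bibitem{luomehrotra} F. Luo, S. Mehrotra, Service center location with decision dependent utilities with an application to early stage testing and vaccination in epidemic planning, arXiv:1910.09765.
\bibitem{nwf1978} G. L. Nemhauser, L. A. Wolsey, M. L. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Program. 14 (1978) 265--294.
\bibitem{raz1998} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763--803.
\bibitem{svw2017} M. Sviridenko, J. Vondr\'ak, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, Math. Oper. Res. 42 (2017) 1197--1218.
\end{thebibliography}
\end{document}
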